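# Beyond Pivotality: Covariate Shift Reveals the Law of Conditional Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When an effect is carried from one site to another, covariate adjustment usually leaves an error caused by a change in the conditional law of the outcome. Jin, Egami and Rothenhäusler found that this conditional shift tends to be bounded by the observable covariate shift. The theory behind their finding, and its later extensions, require the random part of the shift to be dense, asymptotically Gaussian, and equally strong in every direction.

We prove a finite-sample theorem that needs none of these conditions. Let two populations differ by an arbitrary covariate shift and an arbitrary reweighting of independent hidden groups. Suppose each group represents its covariate cell on average and falls in any given cell with probability at most $\kappa$. Multiply the observed imbalance in each cell by an independent outcome residual, and sum. We show that this placebo statistic bounds the conditional shift in convex order, up to a vanishing error. When the groups are homogeneous and no systematic imbalance remains, it recovers the entire law of the conditional shift at the minimax rate $\sqrt\kappa$, uniformly over the hidden weights. The resulting intervals for the target effect are asymptotically valid throughout the model. In the homogeneous, balanced case, they can be sharpened to match an oracle that knows every hidden weight.

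## 1 Introduction

Generalizing an experiment means predicting its result in a target population where only covariates are observed. The standard approach assumes that the law of the outcome given the covariates is the same in both populations. Multi-site replication studies often contradict this assumption, and intervals built on it cover too rarely.

Jin, Egami and Rothenhäusler (2024), henceforth JER, proposed a second use for the covariates. Across 680 studies, they observed that a standardized measure of covariate shift usually exceeds the standardized conditional shift. They explained this with a model that reweights many small pieces of the sample space by i.i.d. factors. In that model, a central limit theorem gives every function of the perturbed variables the same standardized fluctuation, so one number estimated from the covariates calibrates them all.

This explanation does not apply when a few hidden groups drive the shift, or when the perturbation is stronger in some parts of the population than in others. JER also exclude deliberate changes in recruitment from their scope. These restrictions leave a basic question open: *why does covariate shift predict conditional shift, and how much of it can be predicted?*

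### 1.1 This work: covariate shift as a record of hidden reweighting

Let $S_x$ be the target frequency of covariate cell $x$ minus its source frequency. Draw an independent outcome residual $R_x$ from each cell, and form the **placebo shift**

$$\sum_x S_xR_x .$$

Each $S_x$ pools an unknown number of hidden groups, whose weights may partly cancel. Our main result, Theorem 1, shows that this pooling loses almost nothing that matters:

$$\text{law of the placebo shift}\ \approx\ \text{law due to systematic imbalance}\ *\ \text{law due to hidden groups}.$$

The last factor is the law of the conditional shift when the groups are homogeneous, and otherwise dominates it in convex order. The approximation is uniform over the number and weights of the groups. It has three consequences.

1. **Covariate shift bounds conditional shift.** Convolution with a centered law adds spread, so systematic covariate shift makes the bound more conservative (Corollary 2).
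2. **It can reveal the whole law.** With homogeneous groups and no systematic imbalance, the placebo reproduces the law of the conditional shift, even when that law is skewed or discrete. No method has a better rate (Theorem 3).
3. **It yields valid and sharp intervals.** These require only source data and target covariates (Theorem 5).

For symmetric shifts and discrete outcomes, we also prove an exact inequality for arbitrary estimands. With a binary outcome, $K$ equally likely covariate cells estimate the law of the outcome shift at least as accurately as the empirical law of $K-1$ fully observed replication sites (Theorem 4).

### 1.2 Scope of the paper

Covariates cannot predict an unrestricted change in outcomes. We assume that hidden groups lie within covariate cells and are not selected for their outcomes. This cannot be tested without target outcomes, and it excludes, for example, a site-wide change in measurement.

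We also need the cell of a group to be hard to predict from the weights. Quota sampling on every cell violates this condition, because it erases the imbalance while leaving the hidden reweighting in place.

Our results are theoretical. Apart from Theorem 4, we have not optimized constants.

### 1.3 Related work

**Random distribution shift.** Jeong and Rothenhäusler (2022, 2024) introduced the perturbation model and its calibration by test functions. The closest extension is Jin and Rothenhäusler (2026). They combine a deterministic shift in a subset of covariates, taken as known in their main theorem, with i.i.d. finite-variance perturbations. They prove asymptotic normality and optimize the point estimator, a problem we do not address. Zhang and Rothenhäusler (2026) treat targets observed through summaries. All these methods rest on a Gaussian limit with one perturbation strength. Our bounds hold conditionally on the weights and require neither such a limit nor exchangeability.

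**Benchmarking against observables.** Altonji, Elder and Taber (2005) use selection on observables to gauge selection on unobservables. Genomic control estimates a variance inflation factor from null markers (Devlin and Roeder, 1999). These methods transfer a scalar, whereas we transfer a distribution.

**Resampling and sketching.** The placebo resembles the wild bootstrap (Wu, 1986), and resampling without a Gaussian limit appears in LePage and Podgórski (1996). In those settings the coefficients of the error are observed, while ours are hidden. One can view $S$ as a hashed sketch of the weights (Charikar, Chen and Farach-Colton, 2004). The concentration of its norm follows the second-moment argument of Alon, Matias and Szegedy (1999). Pettie and Wang (2024) use characteristic functions to design sketches. In our problem the hash is not designed, and its unknown law may depend on the weights.

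## 2 Setup and Methodological Problem

### 2.1 Notation and Setup

The covariate $X$ takes values in a set $\mathcal X$ of $K$ cells, such as demographic profiles. The source $P$ and target $Q$ are laws of $(X,Y)$. They may be populations or weighted empirical distributions. We observe $P$ and the marginal $Q_X$, and we want $\theta_Q=\mathbb E_Q[Y]$. For an average treatment effect, $Y$ stands for the inverse-probability-weighted score.

Let $G_x$ be a reference outcome law in cell $x$, with mean $\mu(x)$. Usually it is the conditional law in the source population. Then

$$\theta_Q=\mathbb E_P[Y]+\sum_xS_x\mu(x)+\Delta, \tag{1}$$

where

$$S=Q_X-P_X,\qquad \Delta=(\mathbb E_Q-\mathbb E_P)[Y-\mu(X)].$$

We call $S$ the covariate shift and $\Delta$ the conditional shift.

Let $(R_x)$ be independent, with $\mu(x)+R_x\sim G_x$. After choosing the units of $Y$, we assume that

$$\mathbb ER_x^2\ge1,\qquad \mathbb ER_x^4\le B^4\qquad\text{for all }x. \tag{2}$$

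Throughout, $C$ denotes a constant depending only on $B$, and $\|\cdot\|$ is the Euclidean norm. For $v\in\mathbb R^{\mathcal X}$, write $F_v$ for the law of $\sum_xv_xR_x$, and $v\otimes G$ for the measure $\sum_xv_x\,\delta_x\otimes G_x$. The placebo law is $F_S$.

### 2.2 Challenge: Standardized Shifts Need Not Be Pivotal

JER divide $|\Delta|/\mathrm{sd}_P(Y-\mu(X))$ by the root mean square of the standardized covariate mean differences. Even a fully symmetric shift can make this ratio far from Gaussian.

Let $X$ be uniform on $\{-1,1\}^L$. Independently, let $Y=\pm b^{-1/2}$ with probability $b/2$ each, and $Y=0$ otherwise. Draw one type $(X_1,Y_1)$ from $P$ and put

$$Q=(1-w)P+w\,\delta_{(X_1,Y_1)}.$$

Every standardized covariate difference is $\pm w$, so the ratio equals $|Y_1|$.

For $b=1/4$, the normal threshold $1.96$ covers with probability $0.75$. For $b=0.99$, the threshold $1$ covers with probability $0.01$. Neither more covariates nor a smaller $w$ changes these figures. The placebo shift, however, is $w(R_{X_1}-K^{-1}\sum_xR_x)$, whose law approaches that of $\Delta=wY_1$ as $K$ grows.

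## 3 Covariate Shift Reveals Conditional Shift

### 3.1 The Outcome-Blind Shift Model

A hidden group $i$ has a cell $X_i$, an outcome distribution $H_i$, and a signed weight $a_i$. The weight is its share of the target minus its share of the source.

**Definition.** The shift is *outcome-blind* if

$$Q-P=\nu\otimes G+\sum_{i}a_i\,\delta_{X_i}\otimes H_i, \tag{3}$$

where $\nu\in\mathbb R^{\mathcal X}$ and the absolutely summable sequence $a=(a_i)$ are measurable with respect to some $\sigma$-field $\mathcal W$, and:

1. The pairs $(X_i,H_i)$ are independent given $\mathcal W$.
2. $\mathbb E[H_i\mid\mathcal W,X_i]=G_{X_i}$ for every $i$.
3. $p_i(x):=\mathbb P(X_i=x\mid\mathcal W)\le\kappa$ for all $i,x$, where $\kappa\in(0,1]$.

The groups are *homogeneous* if every $H_i$ is a point mass.

Condition 2 asks the usual covariate shift assumption to hold only on average over groups. The weights may be sparse, dependent or heavy-tailed. The laws $p_i$ may differ across groups and depend on the weights. None of $\nu$, $a$ or $(p_i)$ is known to the analyst.

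**Symmetric shifts.** Suppose $P=P_X\otimes G$ is nonatomic, after adding latent variables if necessary. Call a random $Q$ *symmetric* if the joint law of the masses it gives to disjoint sets depends only on their $P$-masses. By Kallenberg (2005, Chapter 1), these are exactly the measures

$$Q=\Big(1-\sum_iw_i\Big)P+\sum_iw_i\delta_{\xi_i}, \tag{4}$$

where $w_i\ge0$, $\sum_iw_i\le1$, and the $\xi_i$ are i.i.d. from $P$ independently of $w$. Thus every symmetric shift is outcome-blind, with homogeneous groups and $\kappa=\max_xP_X(x)$.

**Hybrid shifts.** Replacing $P$ in (4) by $P'=P'_X\otimes G$ adds an arbitrary systematic covariate shift, with $\kappa=\max_xP'_X(x)$. Appendix A.7 shows that the fine-partition models of JER and of Jin and Rothenhäusler (2026) agree asymptotically with (3), even with arbitrary exchangeable weights.

**Finite samples.** Draw an i.i.d. source sample from $P_X\otimes G$, and an i.i.d. target sample from a mixture of $P'$ and hidden groups. Add to $\mathcal W$ the component from which each target unit came. Units from one hidden group form a new group, carrying their empirical outcome law. Every other unit forms its own group. The empirical distributions then satisfy (3), provided $\kappa$ also bounds $P_X$ and $P'_X$. Condition 2 also accommodates unit-level treatment randomization.

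**Reweighting.** In this sampling scheme, let $Z=z(X)$ be a coarse covariate, and add all the $Z_i$ to $\mathcal W$. The source can now be reweighted by any function of the observed $Z$-values. The model still holds with $p_i(\cdot\mid Z_i)$ in place of $p_i$, so $\kappa$ now bounds the cell probabilities within strata.

### 3.2 Main Result: A Convolution Identity

Define the *systematic imbalance* $u$ and the *scale* $s$ by

$$u=\mathbb E[S\mid\mathcal W]=\nu+\sum_ia_ip_i,\qquad s^2=\|u\|^2+\|a\|^2 .$$

We have $u=0$ under (4). We also have $u=0$ after matching the two samples on the frequencies of $Z$, provided all the $p_i$ share one conditional law given $Z$. This covers hybrid shifts whose systematic part acts through $Z$.

Let $\mathcal O=\sigma(\mathcal W,X_1,X_2,\dots)$ be the information of an oracle that knows the weight and cell of every group. Let $F_{\rm hid}$ be the law, given $\mathcal O$, of

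$$\sum_ia_i\{Y_i-\mu(X_i)\},\qquad Y_i\sim G_{X_i}\text{ independently}. \tag{5}$$

For homogeneous groups, $F_{\rm hid}$ is the law of $\Delta$ given $\mathcal O$. In general, we can realize (5) by drawing $Y_i$ from $H_i$. Its conditional mean given $\mathcal O$ and $(H_i)$ is then $\Delta$. By Jensen's inequality,

$$\mathbb E[\ell(\Delta)\mid\mathcal O]\le\int\ell\,dF_{\rm hid}\le\int\ell\,d(F_u*F_{\rm hid})\qquad\text{for all convex }\ell. \tag{6}$$

We compare laws through their stop-loss transforms $\Psi_F(y)=\int(z-y)_+\,dF(z)$, which characterize convex order among centered laws. Put

$$d_\infty(F,F')=\sup_y|\Psi_F(y)-\Psi_{F'}(y)|,\qquad d_2(F,F')^2=\int(\Psi_F-\Psi_{F'})^2\,dy .$$

**Theorem 1 (Convolution identity).** *Every outcome-blind shift satisfies*

$$\mathbb E\big[d_2(F_S,\,F_u*F_{\rm hid})^2\mid\mathcal W\big]^{1/2}\le Cs^{3/2}\sqrt\kappa,$$

$$\mathbb E\big[d_\infty(F_S,\,F_u*F_{\rm hid})^2\mid\mathcal W\big]^{1/2}\le Cs\sqrt\kappa\,\log(e/\kappa).$$

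*Moreover, $\mathbb P(s/2\le\|S\|\le2s\mid\mathcal W)\ge1-C\kappa$.*

The powers of $s$ are those forced by scaling, so these are bounds on relative error. They remain informative however small the shift is. The last statement shows that $s$ can be read from the data.

**Corollary 2 (Covariate shift bounds conditional shift).** *Let $0<\varepsilon\le1$. With probability at least $1-C\kappa\log^2(e/\kappa)/\varepsilon^2$ given $\mathcal W$,*

$$\mathbb E[\ell(\Delta)\mid\mathcal O]\le\int\ell\,dF_S+\varepsilon\|S\|$$

*simultaneously for all convex $1$-Lipschitz functions $\ell$. If the groups are homogeneous and $u=0$, the two expectations differ by at most $\varepsilon\|S\|$ on the same event.*

*Proof.* For centered laws, $\int\ell\,d(F-F')=\int(\Psi_F-\Psi_{F'})\,d\ell'$, and the positive measure $d\ell'$ has mass at most $2$. By Theorem 1 and Markov's inequality, with the stated probability we have $d_\infty(F_S,F_u*F_{\rm hid})\le\varepsilon s/4$ and $\|S\|\ge s/2$. Now apply (6), whose inequalities are equalities in the homogeneous case with $u=0$. ∎

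**Why a bound rather than an equality?** The two inequalities in (6) identify the sources of slack. Variation within groups, including treatment randomization, reduces the conditional shift. Systematic recruitment differences enlarge the covariate shift. JER identified the treatment effect on this comparison in their Gaussian model. Theorem 1 shows that both mechanisms act in the direction they observed.

### 3.3 How Much Can Be Learned from the Covariates?

**Theorem 3 (Lower bound).** *There is a universal $c>0$ with the following property. Let $K\ge2$, and let $\tilde F$ be any estimator based on $G$, $P$ and $Q_X$. There is an outcome-blind shift with $\kappa=1/K$, $u=0$, homogeneous groups and $G_x=N(0,1)$ such that*

$$\mathbb P\big(d_\infty(\tilde F,F_{\rm hid})\ge cs\sqrt\kappa\big)\ge1/4 .$$

*The same holds for $d_2$, with $s^{3/2}$ in place of $s$.*

The placebo law is therefore minimax rate-optimal in $d_2$, and optimal up to a logarithm in $d_\infty$.

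Under full symmetry, we can also go beyond means and obtain an exact constant.

**Theorem 4 (Cells as replication sites).** *Let $Q$ satisfy (4). Suppose that under $P$, $X$ is uniform on $K\ge2$ cells and $Y$ takes $q$ values whose probabilities are multiples of $1/K$. Let $\mathcal F$ be the set of maps $f$ such that $f(X)$ and $Y$ have the same law under $P$. For a Borel set $\mathcal A$ of outcome distributions, put*

$$p=\mathbb P(Q_Y\in\mathcal A\mid w),\qquad \hat p=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\mathbf 1\{Q_X\circ f^{-1}\in\mathcal A\}.$$

*Then*

$$\mathbb E[\hat p\mid w]=p,\qquad \operatorname{Var}(\hat p\mid w)\le\frac{q-1}{K-1}\,p(1-p).$$

*The constant is attained when $Y$ is uniform.*

By comparison, the empirical frequency of $\mathcal A$ among $N$ fully observed target sites, drawn independently with the same weights, has variance $p(1-p)/N$.

## 4 Effect Generalization with the Placebo Law

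### 4.1 Constructing Prediction Intervals

We now treat $G$ as unknown. Suppose we have $m_x$ outcomes from cell $x$, where $m_x$ is $\mathcal O$-measurable. Given $\mathcal O$, these outcomes are all independent, and those from cell $x$ have law $G_x$. They may be the i.i.d. source units themselves, so no sample splitting is needed.

Let $\hat\mu(x)$ be the cell means, and put

$$\hat\theta=\mathbb E_P[Y]+\sum_xS_x\hat\mu(x).$$

Let $\hat F$ be the law of $\sum_xS_x\hat R_x$, where the $\hat R_x$ are drawn independently from the centered outcomes in their cells.

Write $q_t(F)$ for the $t$-quantile of $F$, and define

$$I_\alpha(F)=\big[q_{\alpha/2}(F),\ q_{1-\alpha/2}(F)\big],$$

$$J_\alpha(F)=\Big[\frac2\alpha\int_0^{\alpha/2}q_t(F)\,dt,\ \ \frac2\alpha\int_{1-\alpha/2}^1q_t(F)\,dt\Big].$$

The second interval uses tail means, which respect convex order. For a centered normal law and $\alpha=0.05$, it is about 19% longer than the first.

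Write $I\pm h$ for the interval $I$ widened by $h$ at both ends. Choose a tolerance $\varepsilon\in(0,1/4]$, put $h=\varepsilon\|S\|$, and define

$$\hat C_{\rm robust}=\hat\theta+J_\alpha(\hat F)\pm h,\qquad \hat C_{\rm sharp}=\hat\theta+I_{(1-\varepsilon)\alpha}(\hat F)\pm h .$$

Our benchmark is the interval obtained from (1) by an oracle that knows $G$ and $\mathcal O$:

$$C^\circ(\alpha)=\mathbb E_P[Y]+\sum_xS_x\mu(x)+I_\alpha(F_{\rm hid}).$$

### 4.2 Coverage and Comparison with the Oracle

**Theorem 5.** *Fix $\alpha\in(0,1)$ and $m\ge1$. Put $\rho=\max(\kappa,1/m)$ and*

$$\delta=\frac{C\rho\log^2(e/\rho)}{\alpha^2\varepsilon^4}+\mathbb P\big(\min_xm_x<m\mid\mathcal W\big).$$

*(a) Under every outcome-blind shift,*

$$\mathbb P(\theta_Q\in\hat C_{\rm robust}\mid\mathcal W)\ge1-\alpha-\delta .$$

*(b) If the groups are homogeneous and $u=0$, then with probability at least $1-\delta$ given $\mathcal W$,*

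$$C^\circ(\alpha)\ \subseteq\ \hat C_{\rm sharp}\ \subseteq\ C^\circ\big((1-2\varepsilon)\alpha\big)\pm2h .$$

*In particular, $\hat C_{\rm sharp}$ has coverage at least $1-\alpha-\delta$.*

Suppose $\kappa\to0$ and the smallest cell count grows, at any rates. We can then let $\varepsilon\to0$ slowly enough that $\delta\to0$. In case (b), $h$ becomes negligible relative to the standard deviation of the conditional shift, which is at least $\|a\|=s$. No relation between the sample sizes and the strength of the perturbation is required.

Part (a) does not require the analyst to find the systematic shift or to reweight it correctly. Reweighting serves to reduce the slack in the bound.

## 5 Discussion

In our model, covariate shift is predictive because the same hidden weights move both the covariate frequencies and the outcome. When groups are scattered over many cells, the cell imbalances retain enough information about those weights to recover the law of their effect. The Gaussian pivot is the special case in which only the norm of the weights matters.

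Nothing in the proofs requires $P$ and $Q$ to be sites. They could be the control and treated groups of an observational study, or survey respondents and their population, whenever (3) is plausible.

Several questions remain. Continuous covariates call for a data-driven choice of cells and a theory for groups that cross cell boundaries. Small $K$ calls for corrections analogous to Student's $t$. We also do not know whether the logarithm in the $d_\infty$ bound is necessary.

## References

Alon, N., Matias, Y., and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. System Sci.* 58, 137–147.

Altonji, J., Elder, T., and Taber, C. (2005). Selection on observed and unobserved variables. *J. Polit. Econ.* 113, 151–184.

Charikar, M., Chen, K., and Farach-Colton, M. (2004). Finding frequent items in data streams. *Theoret. Comput. Sci.* 312, 3–15.

Dembo, A., Kagan, A., and Shepp, L. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7, 343–350.

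Devlin, B., and Roeder, K. (1999). Genomic control for association studies. *Biometrics* 55, 997–1004.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 290–308.

Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* 32, 506–523.

Jeong, Y., and Rothenhäusler, D. (2022). Calibrated inference. arXiv:2202.11886.

Jeong, Y., and Rothenhäusler, D. (2024). Out-of-distribution generalization under random, dense distributional shifts. arXiv:2404.18370.

Jin, Y., Egami, N., and Rothenhäusler, D. (2024). Beyond reweighting: On the predictive role of covariate shift in effect generalization. arXiv:2412.08869.

Jin, Y., and Rothenhäusler, D. (2026). Augmented inverse hybrid weighting. arXiv:2608.00701.

Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles.* Springer.

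LePage, R., and Podgórski, K. (1996). Resampling permutations in regression without second moments. *J. Multivariate Anal.* 57, 119–141.

Pettie, S., and Wang, D. (2024). A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426.

Rockafellar, R. T., and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *J. Banking Finance* 26, 1443–1471.

Wu, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. *Ann. Statist.* 14, 1261–1295.

Zhang, I., and Rothenhäusler, D. (2026). Summary-powered prediction under distribution shift. arXiv:2609.30908.

## Appendix A: Technical Details and Proofs

Write $\varphi_x$ for the characteristic function of $R_x$, $\mathbf 1_x$ for the coordinate vector of cell $x$, and $\|\cdot\|_{L^r}$ for moment norms.

To prove Theorem 1, we insert the groups in decreasing order of weight and track the error in the characteristic function. Lemma A controls the drift at each insertion. Lemma B shows that the smaller groups damp the errors made by the larger ones.

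### A.1 Two lemmas

**Lemma A.** *Let $(R_x)$ be any finite family of independent centered variables with $\mathbb ER_x^4\le B^4$ and characteristic functions $\varphi_x$. Let $p$ be a probability vector with $\max_xp_x\le\kappa$. For real $\omega$, put*

$$\bar R=\sum_xp_xR_x,\qquad \zeta_x=e^{\mathrm i\omega(R_x-\bar R)}-\varphi_x(\omega).$$

*Then*

$$\Big\|\sum_xp_x\zeta_x\Big\|_{L^2}+\Big\|\sum_xp_x\overline{\varphi_x(\omega)}\,\zeta_x\Big\|_{L^2}\le C\sqrt\kappa\,\min(\omega^2,|\omega|).$$

*Proof.* Since $\sum p_x^2\le\kappa$, we have $\mathbb E\bar R^2\le B^2\kappa$ and $\mathbb E\bar R^4\le3B^4\kappa^2$. Split

$$\zeta_x=\big(e^{\mathrm i\omega R_x}-\varphi_x(\omega)\big)+e^{\mathrm i\omega R_x}\big(e^{-\mathrm i\omega\bar R}-1\big). \tag{7}$$

The first terms are independent and centered, with $L^2$ norms at most $B|\omega|$. The second terms have modulus at most $|\omega\bar R|$. Hence, for complex numbers $c_x$,

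$$\Big\|\sum_xp_xc_x\zeta_x\Big\|_{L^2}\le2B|\omega|\sqrt\kappa\,\max_x|c_x|. \tag{8}$$

This gives the linear bound for both sums.

Since $|\varphi_x(\omega)-1|\le B|\omega|$, (8) also shows that the two sums differ by at most $2B^2\omega^2\sqrt\kappa$ in $L^2$. It remains to prove the quadratic bound for the first sum.

Let $\chi(y)=e^{\mathrm iy}-1-\mathrm iy$, so that $|\chi(y)|\le y^2/2$ and $|\chi'(y)|\le|y|$. The linear terms cancel, giving

$$\sum_xp_x\zeta_x=\sum_xp_x\big[\chi(\omega R_x-\omega\bar R)-\chi(\omega R_x)\big]+\sum_xp_x\big[\chi(\omega R_x)-\mathbb E\chi(\omega R_x)\big].$$

The first sum on the right has modulus at most $\omega^2|\bar R|\sum_xp_x(|R_x|+|\bar R|)$. By Hölder's inequality, its $L^2$ norm is at most $C\omega^2\sqrt\kappa$. By independence, the second has $L^2$ norm at most $B^2\omega^2\sqrt\kappa/2$. ∎

For the next lemma, let $|a_1|\ge\dots\ge|a_M|>0$ with $\sum a_n^2\le1$, and let $p_1,\dots,p_M$ be arbitrary probability vectors on $\mathcal X$. Define

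$$\lambda_n(t)=1-\sum_xp_n(x)|\varphi_x(ta_n)|^2\in[0,1],\qquad \Lambda_n(t)=\exp\Big(-\frac12\sum_{j>n}\lambda_j(t)\Big),$$

$$\Gamma(t)=\sum_n\min(t^2a_n^2,|ta_n|)\,\Lambda_n(t).$$

**Lemma B.** *Let $F,F'$ be random centered laws with finite variances, and let $D$ be the difference of their characteristic functions. Suppose that for some $\rho\in(0,1]$ and all $t$,*

$$\|D(t)\|_{L^2}\le C\sqrt\rho\,\{\Gamma(t)+\min(t^2,|t|)\}. \tag{9}$$

*Then*

$$\|d_2(F,F')\|_{L^2}\le C\sqrt\rho,\qquad \|d_\infty(F,F')\|_{L^2}\le C\sqrt\rho\log(e/\rho).$$

*Proof.* **Step 1: damping on a window.** Put $b_n^2=\sum_{j\ge n}a_j^2$. We claim that

$$\int_I\Lambda_n(t)\,dt\le C/b_n\qquad\text{for every interval $I$ of length }1/|a_n|. \tag{10}$$

The argument follows the Fourier method for concentration functions of Esseen (1968).

Draw $x$ from $p_j$, and let $V_j$ be the difference of two independent copies of $R_x$. Then

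$$\lambda_j(t)=\mathbb E[1-\cos(ta_jV_j)].$$

Thus $\Lambda_{n-1}$ is the characteristic function of a symmetric compound Poisson variable $N$.

By (2), $\mathbb EV_j^2\ge2$ and $\mathbb EV_j^4\le8B^4$. Put $\tau=1/(B^2|a_n|)$. The inequality $1-\cos y\ge y^2/2-y^4/24$ gives $\lambda_j(t)\ge\frac23t^2a_j^2$ for $j\ge n$ and $|t|\le\tau$. Hence $\Lambda_{n-1}(t)\le e^{-t^2b_n^2/3}$ on $[-\tau,\tau]$.

The triangle function $k(t)=(1-|t|/\tau)_+$ has a nonnegative Fourier transform $\hat k$. For any $t_0$,

$$\int k(t-t_0)\Lambda_{n-1}(t)\,dt=\mathbb E\big[e^{\mathrm it_0N}\hat k(N)\big]\le\mathbb E\hat k(N)=\int k\,\Lambda_{n-1}\le\frac{\sqrt{3\pi}}{b_n}.$$

Now $k\ge1/2$ on an interval of length $\tau$, and $0<\Lambda_n\le e^{1/2}\Lambda_{n-1}$. Covering $I$ by $\lceil B^2\rceil$ intervals of length $\tau$ proves (10).

**Step 2: summing over groups.** With $b_{M+1}=0$,

$$\sum_n\frac{a_n^2}{\sqrt{b_n}}\le\sum_n\frac{a_n^2}{b_n}\le2\sum_n(b_n-b_{n+1})\le2 .$$

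On the window $[j/|a_n|,(j+1)/|a_n|]$, where $j\ge0$, we have $\min(a_n^2,|a_n|/t)\le a_n^2/\max(j,1)$. For $T\ge1$, (10) therefore gives

$$\int_0^T\frac{\Gamma(t)}{t^2}\,dt\le C\sum_n\frac{a_n^2}{b_n}\sum_{0\le j\le T}\frac1{\max(j,1)}\le C\log(eT).$$

By Minkowski's inequality and $\Lambda_n^2\le\Lambda_n$, it also gives

$$\Big(\int_0^\infty\frac{\Gamma(t)^2}{t^4}\,dt\Big)^{1/2}\le C\sum_n\Big(\frac{a_n^4}{b_n}\sum_{j\ge0}\frac1{\max(j,1)^2}\Big)^{1/2}\le C .$$

Both final bounds also hold with $\min(t^2,t)$ in place of $\Gamma(t)$.

**Step 3: inversion.** Both laws are centered with finite variance, so $\Psi_F-\Psi_{F'}$ is continuous and integrable. Its distributional second derivative is the signed measure $F-F'$. Its Fourier transform is therefore $-D(t)/t^2$, which is integrable. Fourier inversion and Plancherel's identity give

$$d_\infty(F,F')\le\frac1\pi\int_0^\infty\frac{|D(t)|}{t^2}\,dt,\qquad d_2(F,F')^2=\frac1\pi\int_0^\infty\frac{|D(t)|^2}{t^4}\,dt .$$

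The $d_2$ bound follows from (9) and Step 2. For $d_\infty$, use Minkowski's integral inequality on $[0,T]$ and $|D|\le2$ beyond $T$:

$$\|d_\infty(F,F')\|_{L^2}\le C\sqrt\rho\log(eT)+2/T .$$

Take $T=\rho^{-1/2}$. ∎

### A.2 Proof of Theorem 1

Condition on $\mathcal W$. The case $s=0$ is trivial. The proof does not use that $P$ and $Q$ are probability measures, so we may rescale $(\nu,a)$ to make $s=1$. Discard zero weights and order the rest by decreasing modulus. Suppose first that there are finitely many, say $M$.

**Step 1: inserting the groups.** Put

$$\xi_j=\mathbf 1_{X_j}-p_j,\qquad S^{(n)}=u+\sum_{j\le n}a_j\xi_j .$$

Then $S^{(0)}=u$ and $S^{(M)}=S$. The $\xi_j$ are independent and centered, with $\mathbb E\|\xi_j\|^2\le1$. Hence $\mathbb E\|S^{(n)}\|^2\le1$.

Take $R=(R_x)$ independent of the groups, and let $\mathbb E_*$ integrate over $R$ only. Fix $t$ and define

$$A_n=\mathbb E_*e^{\mathrm it\langle S^{(n)},R\rangle},\qquad D_n=A_n-A_0\prod_{j\le n}\varphi_{X_j}(ta_j).$$

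Then $D_0=0$, and $D_M$ is the difference of the characteristic functions of $F_S$ and $F_u*F_{\rm hid}$.

At step $n$, write $\omega=ta_n$ and $U=e^{\mathrm it\langle S^{(n-1)},R\rangle}$. Define $\bar R$ and $\zeta_x$ as in Lemma A with $p=p_n$, and put $\eta(x)=\mathbb E_*[U\zeta_x]$. We have the exact recursion

$$D_n=\varphi_{X_n}(\omega)D_{n-1}+\eta(X_n). \tag{11}$$

Both $D_{n-1}$ and the function $\eta$ depend only on $X_1,\dots,X_{n-1}$.

**Step 2: drift.** Since $|U|=1$, Lemma A gives

$$\Big|\sum_xp_n(x)\overline{\varphi_x(\omega)}\,\eta(x)\Big|\le g_n:=C\sqrt\kappa\min(t^2a_n^2,|ta_n|). \tag{12}$$

**Step 3: fluctuation.** Split $\eta=\eta'+\eta''$ according to (7), and put $r^2=\mathbb E_*|U-1|^2$. Since $|e^{\mathrm iy}-1|\le\min(2,|y|)$, we have $\mathbb Er^2\le\min(4,B^2t^2)$.

The variables $e^{\mathrm i\omega R_x}-\varphi_x(\omega)$ are centered and mutually orthogonal, with $L^2$ norms at most $B|\omega|$. Bessel's inequality applied to $U-1$ gives

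$$\sum_xp_n(x)|\eta'(x)|^2\le\kappa\sum_x|\eta'(x)|^2\le\kappa B^2\omega^2r^2 .$$

For the second part, $|\eta''(x)|\le\mathbb E_*|\omega\bar R|\le B|\omega|\sqrt\kappa$. Writing $Ue^{\mathrm i\omega R_x}=1+(Ue^{\mathrm i\omega R_x}-1)$ and using $\mathbb E_*\bar R=0$, we also obtain

$$|\eta''(x)|\le\tfrac12B^2\omega^2\kappa+(r+B|\omega|)\,B|\omega|\sqrt\kappa .$$

As $|\omega|\le|t|$, these bounds imply

$$v_n:=\mathbb E|\eta(X_n)|^2\le C\kappa\,a_n^2\min(t^4,t^2). \tag{13}$$

**Step 4: solving the recursion.** Let $y_n=\|D_n\|_{L^2}$. Square the modulus in (11) and average first over $X_n$. By (12) and (13),

$$y_n^2\le(1-\lambda_n)y_{n-1}^2+2g_ny_{n-1}+v_n\le\big(e^{-\lambda_n/2}y_{n-1}+2g_n\big)^2+v_n .$$

The second inequality uses $1-\lambda_n\le e^{-\lambda_n}$ and $2e^{-\lambda_n/2}\ge1$.

For nonnegative numbers, $(x+y)^2+v\le(x+\sqrt{y^2+v})^2$. Induction therefore yields

$$y_M\le2\sum_ng_n\Lambda_n(t)+\Big(\sum_nv_n\Big)^{1/2}.$$

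This is (9) with $\rho=\kappa$, so Lemma B proves both distance bounds.

If there are infinitely many groups, the same argument applies to $S^{(M)}$ and the first $M$ terms of (5), with constants independent of $M$. Since $\sum|a_i|<\infty$, the associated random variables converge in $L^1$ given $\mathcal O$. Their stop-loss transforms thus converge uniformly, and Fatou's lemma gives the bounds in the limit.

**Step 5: the scale.** Expand

$$\|S\|^2-1=\sum_ia_i^2(\|\xi_i\|^2-1)+2\sum_ia_i\langle u,\xi_i\rangle+\sum_{i\ne j}a_ia_j\langle\xi_i,\xi_j\rangle .$$

Since $\|\xi_i\|^2-1=\|p_i\|^2-2p_i(X_i)$, the first term has modulus at most $2\kappa$.

The covariance matrix of $\xi_i$ is at most $\kappa$ times the identity, and its trace is at most $1$. The other two terms are therefore centered, with variances at most $4\kappa$ and $2\kappa$. Thus $\mathbb E(\|S\|^2-1)^2\le C\kappa$. Markov's inequality completes the proof. ∎

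### A.3 Proof of Theorem 3

Let $(X_i,Y_i)_{i\le M}$ be i.i.d., with $X_i$ uniform on the $K$ cells and $Y_i$ an independent standard normal. Let $Z_i$ be further independent standard normals. Put

$$c_0=M^{-2},\qquad c_1^2=c_0^2(1+K^{-1/2}).$$

Under hypothesis $j\in\{0,1\}$, take

$$a_i=c_j(Z_i-\bar Z),\qquad P=\frac1M\sum_i\delta_{(X_i,Y_i)},\qquad Q=\sum_i\Big(\frac1M+a_i\Big)\delta_{(X_i,Y_i)}.$$

If some weight of $Q$ is negative, replace $a$ by $0$. This event has probability $o(1)$ as $M\to\infty$.

Both shifts have the required properties, with $s=\|a\|$ and $F_{\rm hid}=N(0,s^2)$. With $\sigma_j=c_j\sqrt M$, we have $s/\sigma_j\to1$ in probability under hypothesis $j$.

Ignore the replacement and condition on all $(X_i,Y_i)$. Then $S$ is centered Gaussian with covariance $c_j^2\Sigma$, where $\Sigma$ has rank at most $K$ and does not depend on $j$. The Kullback–Leibler divergence is at most

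$$\frac K2\big\{K^{-1/2}-\log(1+K^{-1/2})\big\}\le\frac14 .$$

By Pinsker's inequality, the two error probabilities of any test sum to at least $1-8^{-1/2}-o(1)$. This exceeds $0.6$ for large $M$.

The derivative of $\Psi_{N(0,\sigma^2)}(y)$ in $\sigma$ is the standard normal density at $y/\sigma$. Hence, for a universal $c'>0$, the laws $N(0,\sigma_0^2)$ and $N(0,\sigma_1^2)$ are separated by at least $c'\sigma_0/\sqrt K$ in $d_\infty$ and $c'\sigma_0^{3/2}/\sqrt K$ in $d_2$.

Suppose the theorem failed under both hypotheses for a sufficiently small $c$. Choosing the normal law nearer to $\tilde F$ would give a test whose errors sum to at most $1/2+o(1)$, a contradiction. ∎

### A.4 Proof of Theorem 4

The argument uses the Hoeffding decomposition, as in the maximal correlation bound of Dembo, Kagan and Shepp (2001).

Condition on $w$, and write the atoms in (4) as $(X_i,Y_i)$. There is a function $g$ such that

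$$g(Y_1,Y_2,\dots)=\mathbf 1\{Q_Y\in\mathcal A\}-p .$$

For $f\in\mathcal F$, put $g_f=g(f(X_1),f(X_2),\dots)$. The sequences $(f(X_i))$ and $(Y_i)$ have the same law, so $g_f$ has mean zero and variance $p(1-p)$. Let $\mathbb E_f$ average over $\mathcal F$. Then $\Phi:=\hat p-p=\mathbb E_fg_f$, which proves unbiasedness.

On functions of one uniform cell, let $\pi_f$ be conditional expectation given $f$. On the $(K-1)$-dimensional space of centered functions, it is an orthogonal projection of rank $q-1$. The matrix $\mathbb E_f\pi_f$ commutes with all permutations of the cells, so it acts as a scalar on that space. Taking traces shows that the scalar is $\gamma=(q-1)/(K-1)$.

Conditional expectation given $(f(X_i))_i$ is $\Pi_f=\bigotimes_i\pi_f^{(i)}$. It preserves each subspace in the Hoeffding decomposition $\Phi=\sum_{I\ne\emptyset}\Phi_I$. For $i\in I$, the function $\Phi_I$ is centered in coordinate $i$, and the projections in the other coordinates are contractions. Hence

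$$\mathbb E_f\|\Pi_f\Phi_I\|_{L^2}^2\le\mathbb E_f\|\pi_f^{(i)}\Phi_I\|_{L^2}^2=\gamma\|\Phi_I\|_{L^2}^2 .$$

Summing over $I$ and applying the Cauchy–Schwarz inequality gives

$$\|\Phi\|_{L^2}^2=\mathbb E_f\,\mathbb E[g_f\,\Pi_f\Phi]\le\sqrt{\gamma\,p(1-p)}\;\|\Phi\|_{L^2}.$$

This is the variance bound.

For equality, let $Y$ be uniform, $w=(1/2,1/2)$, and $\mathcal A$ the set of point masses. Then $p=1/q$. The estimate $\hat p$ equals $1$ with probability $1/K$, and $(K/q-1)/(K-1)$ otherwise. Its variance is $(1-1/q)^2/(K-1)=\gamma\,p(1-p)$. ∎

### A.5 Estimating the outcome laws

Put $\hat e=\sum_xS_x\{\mu(x)-\hat\mu(x)\}$. By (1), $\theta_Q-\hat\theta=\Delta+\hat e$.

**Lemma C.** *On the event $\{\min_xm_x\ge m\}$,*

$$\mathbb E\big[d_\infty(\hat F,F_S)^2+\hat e^{\,2}\mid\mathcal O\big]\le C\|S\|^2\,\frac{\log^2(em)}m .$$

*Proof.* Condition on $\mathcal O$. If $S=0$ there is nothing to prove, so rescale to $\|S\|=1$. By independence, $\mathbb E\hat e^{\,2}\le B^2/m$.

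Let $\hat\varphi_x$ be the characteristic function of $\hat R_x$. Apply Lemma A to the $m_x$ residuals of cell $x$, with uniform $p$. This gives

$$\|\hat\varphi_x(\omega)-\varphi_x(\omega)\|_{L^2}\le Cm^{-1/2}\min(\omega^2,|\omega|).$$

List the cells with $S_x\neq0$ as $x_1,x_2,\dots$, in decreasing order of $|S_x|$. By telescoping, the characteristic functions of $\hat F$ and $F_S$ differ at $t$ by at most

$$\sum_n\big|\hat\varphi_{x_n}(tS_{x_n})-\varphi_{x_n}(tS_{x_n})\big|\prod_{j>n}|\varphi_{x_j}(tS_{x_j})| .$$

Since $|z|\le e^{-(1-|z|^2)/2}$, condition (9) holds with $\rho=1/m$, $a_n=S_{x_n}$ and $p_n=\mathbf 1_{x_n}$. Lemma B places no restriction on the $p_n$, so it gives the result. ∎

### A.6 Proof of Theorem 5

Condition on $\mathcal W$. If $s=0$, then $S=0$ and $\theta_Q=\hat\theta$, so assume $s>0$. Put

$$d=d_\infty(\hat F,\,F_u*F_{\rm hid})+|\hat e|.$$

Theorem 1, Lemma C and $\mathbb E\|S\|^2\le s^2$ give

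$$\mathbb E\big[d^2\,\mathbf 1\{\min_xm_x\ge m\}\big]\le Cs^2\rho\log^2(e/\rho).$$

By Markov's inequality and Theorem 1, the event

$$\mathcal E=\big\{\min_xm_x\ge m,\ \ \|S\|\ge s/2,\ \ d\le\alpha\varepsilon^2s/16\big\}$$

has probability at least $1-\delta$. On $\mathcal E$, we have $h>0$ and $d\le\alpha\varepsilon h/8$.

**(a)** The upper endpoint of $J_\alpha(F)$ equals

$$\min_c\{c+(2/\alpha)\Psi_F(c)\}$$

by Rockafellar and Uryasev (2002). It is therefore increasing in convex order and $(2/\alpha)$-Lipschitz in $d_\infty$. The lower endpoint is handled by reflection, which preserves convex order and the $d_\infty$ distance between centered laws.

Let $F_\Delta$ be the law of $\Delta$ given $\mathcal O$. By (6),

$$I_\alpha(F_\Delta)\subseteq J_\alpha(F_\Delta)\subseteq J_\alpha(F_u*F_{\rm hid})\subseteq J_\alpha(\hat F)\pm2d/\alpha .$$

The event $\{\Delta\in I_\alpha(F_\Delta)\}$ has probability at least $1-\alpha$. On $\mathcal E$, we have $2d/\alpha+|\hat e|\le h$. Thus $\theta_Q\in\hat C_{\rm robust}$ on the intersection of these events. A union bound proves (a), without any independence between $\hat F$ and $\Delta$.

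**(b)** Identify laws with their distribution functions, and note that

$$\int_y^{y+b}(1-F)=\Psi_F(y)-\Psi_F(y+b).$$

By monotonicity, $d_\infty(F,F')\le d$ implies $F(y+b)\ge F'(y)-2d/b$ for every $b>0$.

Take $b=h/2$. Since $u=0$, on $\mathcal E$ we obtain

$$q_t(F)\le q_{t+\varepsilon\alpha/2}(F')+h/2,\qquad 0<t<1-\varepsilon\alpha/2,$$

for both orderings of $\{F,F'\}=\{\hat F,F_{\rm hid}\}$. Consequently,

$$I_\alpha(F_{\rm hid})\subseteq I_{(1-\varepsilon)\alpha}(\hat F)\pm h/2,\qquad I_{(1-\varepsilon)\alpha}(\hat F)\subseteq I_{(1-2\varepsilon)\alpha}(F_{\rm hid})\pm h/2 .$$

Finally, $C^\circ(\alpha)=\hat\theta+\hat e+I_\alpha(F_{\rm hid})$ and $|\hat e|\le h/2$, which gives both inclusions. The coverage statement follows because $F_\Delta=F_{\rm hid}$ for homogeneous groups. ∎

### A.7 Relation to the fine-partition models

Fix $P=P_X\otimes G$ and $P'=P'_X\otimes G$. Let $E_1,\dots,E_M$ partition the sample space into pieces of $P'$-mass $1/M$. Suppose that step functions on these pieces approximate every function in $L^2(P')$ as $M\to\infty$. For any exchangeable probability vector $w$, put

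$$Q=\sum_jw_jP'(\cdot\mid E_j).$$

Normalized i.i.d. weights give the earlier models for an outcome mean, or for one arm of an experiment.

**Proposition D.** *The pair $(S,\Delta)$ can be coupled with the pair $(S',\Delta')$ arising from (3), with $\nu=P'_X-P_X$, $a_i=w_i-1/M$, and homogeneous groups drawn i.i.d. from $P'$, so that*

$$\mathbb E\big[\|S-S'\|^2+(\Delta-\Delta')^2\mid a\big]\le o(1)\,\|a\|^2 .$$

*Here $o(1)\to0$ as $M\to\infty$, uniformly over the law of $w$.*

The comparison target may be a signed measure, which our proofs of Theorems 1 and 5 allow.

*Proof.* We adapt the coupling of Hájek (1961). Put $f=(\mathbf 1_X,\,Y-\mu(X))$ and $f_j=\mathbb E_{P'}[f\mid E_j]$. Draw $\xi_1,\dots,\xi_M$ i.i.d. from $P'$, independently of $w$. The empirical laws of $(f_j)$ and $(f(\xi_i))$ both converge to the law of $f$ in expected squared $2$-Wasserstein distance.

Let $\tau$ be an optimal matching between the two lists, chosen uniformly among ties. By symmetry, $\tau$ is a uniform permutation and the differences $D_i=f_{\tau(i)}-f(\xi_i)$ are exchangeable. Moreover, $\mathbb E\|D_1\|^2\to0$.

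Giving weight $w_i$ to $E_{\tau(i)}$ leaves the law of $Q$ unchanged. Under this coupling, $(S,\Delta)-(S',\Delta')=\sum_ia_iD_i$. Since $\sum_ia_i=0$,

$$\mathbb E\Big[\Big\|\sum_ia_iD_i\Big\|^2\,\Big|\,a\Big]=\|a\|^2\big(\mathbb E\|D_1\|^2-\mathbb E\langle D_1,D_2\rangle\big)\le2\|a\|^2\,\mathbb E\|D_1\|^2 .$$

This proves the proposition. ∎
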